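\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\title{Complete moment kernel networks: the tensor rank needed to replace group convolutions on a grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group convolutions can approximate every continuous map that commutes with the symmetries of a voxel grid, but they store $2^d d!$ orientations of each feature in $d$ dimensions. Moment kernel networks, like other steerable networks, store tensors of low rank instead. Their kernels are known to be complete for a single linear layer in the continuum, which leaves open what a deep network on a grid can compute.
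We determine the least tensor rank at which these networks match group convolutions. It is one in 2D and two in 3D, where matrix channels, matrix products and $3\times3\times3$ moment kernels compute every equivariant polynomial map from images to scalar or matrix fields exactly. In general the least rank lies between $\lceil d/2\rceil$ and $2d-2$, so no fixed rank works in all dimensions. The obstruction applies to every steerable network on the voxel grid: we give two images that an ordinary four-channel CNN separates in all orientations, while a steerable network of any depth needs exponentially many channels.
\end{abstract}

\section{Introduction}
The most direct way to make a convolutional neural network (CNN) equivariant to the rotations and reflections of its grid is to store every feature in every orientation \cite{gcnn}. Such group convolutions lose no expressive power, since a hidden layer carrying the regular representation gives a universal approximator of equivariant maps \cite{ravanbakhsh}. Steerable networks \cite{steerable,e2cnn} replace the orientation channels by smaller representations. The moment kernel networks of Fang et al.\ \cite{moment} use only scalars, vectors and matrices, and rest on a theorem that moment kernels exhaust the $O(d)$-equivariant kernels on $\mathbb R^d$. That theorem concerns one linear layer in the continuum. It does not say whether a deep network on a grid, whose symmetry group is smaller and whose tensor rank is capped, can do everything that a group convolution can.

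Several universality theorems are available, but they do not settle this question. Yarotsky \cite{yarotsky} treats $SE(2)$ in a continuum limit, and Dym and Maron \cite{dym} treat point clouds. Both let the degree of the hidden representations grow. Gregory et al.\ \cite{gregory} characterize the equivariant linear maps between tensor images on a periodic grid, using filters as large as the image. Pacini et al.\ \cite{pacini} reduce universality of deep networks on permutation representations to the question of which inputs they separate.

A second line of work gives obstructions. Maron et al.\ \cite{maron} prove that networks invariant under the alternating group on $n$ letters need tensors of order linear in $n$. Cen et al.\ \cite{cen} observe that equivariant features of certain degrees must vanish on symmetric geometric graphs. A CNN, however, may escape the symmetry at one voxel by computing at another. To obstruct all voxels at once, we combine this vanishing principle with a parity twist in the manner of Cai, F\"urer and Immerman \cite{cfi}.

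Here we find the exact rank needed in 2D and 3D, and its order of growth in general. Vectors replace the 8 orientations of the square grid, matrices replace the 48 orientations of the cubic grid, and neither rank can be lowered by any choice of depth, width, kernel size or nonlinearity. From five dimensions on, matrices no longer suffice.

\section{Moment kernel networks on a grid}
We define the networks in \S\ref{sec:def}, characterize their linear parts in \S\ref{sec:linear}, and state the main theorem in \S\ref{sec:main}. In \S\ref{sec:cost} we extend the lower bound to arbitrary feature types. Throughout, $d\ge2$.

\subsection{Transformation laws and networks}\label{sec:def}
\paragraph{Definitions.}
We use circular padding, so the grid is $X=(\mathbb Z/N\mathbb Z)^d$. Let $W$ be the group of the $2^dd!$ signed permutation matrices, and let $\Gamma=X\rtimes W$. The element $\gamma:x\mapsto b+wx$ acts on a tensor field by
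\[
[\gamma F](x)=w\cdot F(\gamma^{-1}x),
\]
where $w$ acts on each tensor index. An \emph{image} is a tuple of $m$ scalar fields. A family of networks is \emph{complete} if, for all $N$ and $m$, it approximates every continuous $\Gamma$-equivariant map from images to scalar fields, uniformly on compact sets. This covers segmentation and, through constant output fields, classification. By the Weierstrass theorem and averaging over $\Gamma$, a family that computes all equivariant polynomial maps is complete.

\paragraph{Layers.}
A \emph{moment kernel} \cite{moment} is a sum of terms
\[
g(|x|)\,\delta^{\cdot\cdot}\cdots\delta^{\cdot\cdot}\,x^{\cdot}\cdots x^{\cdot},
\]
in which each tensor index belongs either to a Kronecker delta or to a coordinate factor. A \emph{moment layer} is a multichannel convolution by moment kernels restricted to $\{-1,0,1\}^d$, with arbitrary radial functions $g$. A \emph{pointwise layer} applies one continuous $O(d)$-equivariant map to the channels at each voxel. A network is a finite composition of these layers. It has \emph{rank $r$} if all its channels are tensors of rank at most $r$. The scalar, vector and matrix model of \cite{moment} has rank 2 in this sense, while its kernels have rank up to 4.

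\paragraph{Pointwise nonlinearities.}
We distinguish three nested families. In each, channels may be passed through unchanged.
\begin{itemize}
\item \emph{Gated} networks use continuous functions of the scalar channels, inner products of two tensors, and products of a scalar with a tensor. The magnitude nonlinearity of \cite{moment} is of this kind.
\item \emph{Bilinear} networks may also use any $O(d)$-equivariant bilinear product whose factors and result have rank at most $r$, such as a matrix product.
\item \emph{General} networks use arbitrary pointwise layers.
\end{itemize}
We write $r_{\rm gen}(d)\le r_{\rm bil}(d)\le r_{\rm gate}(d)$ for the least ranks at which these families are complete.

\subsection{Characterizing equivariant linear maps}\label{sec:linear}
A single moment layer is not complete on the grid. For example, the pointwise map $M\mapsto\diag M$, which deletes the off-diagonal entries of a matrix, commutes with $W$ but not with $O(d)$. Depth removes this defect without raising the rank.

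\begin{theorem}[Linear completeness; proved in Appendix~\ref{app:linear}]\label{thm:linear}
Every $\Gamma$-equivariant linear map from rank-$p$ fields to rank-$q$ fields is a sum of compositions of moment layers whose channels have rank at most $\max(p,q)$.
\end{theorem}

\subsection{Characterization of complete networks}\label{sec:main}
\begin{theorem}[Least complete rank; proved in Appendices~\ref{app:upper}--\ref{app:three}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] $r_{\rm gen}(2)=r_{\rm bil}(2)=r_{\rm gate}(2)=1$.
\item[(b)] $r_{\rm gen}(3)=r_{\rm bil}(3)=2$. Moreover, bilinear networks of rank 2 compute exactly every equivariant polynomial map from 3D images to scalar fields, matrix fields or constant vector fields.
\item[(c)] For every $d\ge2$,
\[
\lceil d/2\rceil\le r_{\rm gen}(d),\qquad
\lfloor 2d/3\rfloor\le r_{\rm bil}(d)\le r_{\rm gate}(d)\le 2d-2 .
\]
\end{enumerate}
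\end{theorem}

The constant vector fields in (b) are the pooled vector outputs used to regress an orientation. By Theorem~\ref{thm:linear}, the lower bounds also hold with arbitrary grid-equivariant kernels of any size.

\paragraph{Low-dimensional cases.}
Table~\ref{tab:ranks} lists the first values. In particular, networks with scalar channels only, such as those built from the symmetric kernels of \cite{sre}, are incomplete already in 2D.

\begin{table}[h]
\centering
\caption{Least rank of a complete network. Ranges are proved bounds.}\label{tab:ranks}
\begin{tabular}{crccc}
\toprule
$d$ & Orientations & General & Bilinear & Gated\\
\midrule
2 & 8 & 1 & 1 & 1\\
3 & 48 & 2 & 2 & 2--4\\
4 & 384 & 2--6 & 2--6 & 2--6\\
5 & 3840 & 3--8 & 3--8 & 3--8\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why the rank must grow.}
Every voxel lies on $d$ coordinate mirrors, and a tensor of rank $r$ can change sign under at most $r$ of them. We construct four image channels, each even or odd under every such mirror, whose product carries one invariant bit. At low rank, no voxel can hold all four channels, and none can hold the product of two of them. The bit is therefore never computed.

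\paragraph{Why matrices suffice in 3D.}
Tensors of rank at most two contain only five of the ten irreducible representations of $W$, so they cannot simply store 48 orientations. However, convolutions move information from one representation to another. The only signals they cannot move into a matrix channel have period two. We show that the factors of a polynomial can always be grouped so as to avoid those signals.

\subsection{The cost of other feature types}\label{sec:cost}
By a \emph{steerable network} we mean any composition of $\Gamma$-equivariant linear maps and $W$-equivariant pointwise maps, between fields on $X$ with values in arbitrary real representations of $W$. The number of channels of a layer is the dimension of its representation.

\begin{theorem}[Exponential width; proved in Appendix~\ref{app:lower}]\label{thm:width}
Let $3\mid d$ and $N=4$. There are four-channel images $f^+$ and $f^-$ with the following properties.
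\begin{enumerate}
\item[(i)] The ordinary CNN that sums each channel over a $2\times\cdots\times2$ box and multiplies the four sums outputs $\pm1$ at every voxel of $\gamma f^\pm$, for every $\gamma\in\Gamma$.
\item[(ii)] If every layer of a steerable network has fewer than $\binom d{d/3}$ channels, then its scalar output has the same average on $f^+$ and $f^-$.
\end{enumerate}
\end{theorem}

Since $\binom d{d/3}\ge1.88^d/(d+1)$, enforcing equivariance layer by layer can have an exponential cost, even for an invariant label.

\section{Discussion}
\paragraph{Summary.}
Tensor channels can replace orientation channels with no loss of expressive power. The least rank is one in 2D, two in 3D, and $\Theta(d)$ in general. The 2D result is consistent with the ablation in \cite{moment}, where adding vectors raised accuracy from 67.6\% to 75.5\%, and adding matrices raised it only to 76.6\%.

\paragraph{Limitations.}
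We do not determine the constant in the linear growth, or $r_{\rm gate}(3)$. Our lower bounds cover the magnitude nonlinearity of \cite{moment}, but our constructions also use gates and, for rank 2 in 3D, matrix products. They may depend on the grid size, and we do not bound their depth or width. The hard images are highly symmetric, so the lower bounds concern the worst case. Finally, we do not treat subsampling. The box filter of Theorem~\ref{thm:width} becomes equivariant if its output is placed at cell centers, but Appendix~\ref{app:centers} shows that the rank must grow linearly even when such features are allowed.

\paragraph{Broader impact.}
These results give a rule for designing equivariant networks for volumetric images. Matrix channels are needed for completeness. Once matrix products are available, higher ranks may improve efficiency, but they do not enlarge the set of segmentation or classification maps that can be approximated.

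\appendix

\section{Proof of linear completeness}\label{app:linear}
An equivariant linear map is a convolution whose kernel satisfies $K(wx)=w\cdot K(x)$; see also \cite{gregory}. Lift $K$ to a finitely supported kernel on $\mathbb Z^d$ and average it over $W$. The map is then an array $K^I$, $I\in\{1,\dots,d\}^{p+q}$, of Laurent polynomials in the unit shifts $T_i$. Put
\[
c_i=T_i+T_i^{-1},\qquad s_i=T_i-T_i^{-1},\qquad\text{so that}\quad c_i^2-s_i^2=4 .
\]
Call an operator \emph{available} if it has the form claimed in Theorem~\ref{thm:linear}.

\paragraph{Building blocks.}
Permutations of tensor indices are moment layers supported at the origin. The indicator of the shell $|x|^2=n$ gives the $n$th elementary symmetric polynomial in $c_1,\dots,c_d$, acting on each component.

A \emph{block} of shape $(a,b)$, with $a+b\ge1$, consumes $a$ input indices and creates $b$ output indices. It sets all of these equal to one axis $i$, applies a \emph{factor} depending on $c_i$ and $s_i$, and sums over $i$. It leaves the other indices alone. Up to sign, the kernel $x^{\otimes(a+b)}$ on the unit shell is the block $B_{a,b}$ with factor $c_i$ for even $a+b$, and $s_i$ for odd $a+b$. Composing a block with $B_{1,1}$ on one of its indices multiplies its factor by $c_i$.

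For even $a+b$ we also need the factor $1$. If $a\ge2$, then $B_{a,b}B_{1,1}$ has factor $c_i^2$ and $B_{a-1,b}B_{a,a-1}$ has factor $s_i^2$, and we take their difference. The case $b\ge2$ is the transpose, and $a=b=1$ is the identity. Thus we obtain all blocks with factor $c_i^n$ for even $a+b$, or $c_i^ns_i$ for odd $a+b$, where $n\ge0$. A product of blocks on disjoint sets of indices is available, because applying those with $a\ge b$ first keeps the rank at most $\max(p,q)$.

\paragraph{The building blocks span.}
The \emph{pattern} of $I$ is the partition of its slots according to equal values. By equivariance, $K^I$ determines $K$ on all tuples of the same pattern. Equivariance under coordinate flips gives $K^I=Q(c)\prod_i s_i$, where $Q$ is a polynomial and $i$ runs over the axes occurring an odd number of times in $I$. Equivariance under permutations makes $Q$ symmetric in the axes absent from $I$. Hence $Q$ is a polynomial in the $c_i$ for $i$ in $I$ and the elementary symmetric polynomials of $c_1,\dots,c_d$.

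It follows that some available operator, with one block for each part of the pattern, agrees with $K$ on this pattern. It vanishes except on this pattern and coarser ones. Subtracting such operators, from the finest patterns to the coarsest, reduces $K$ to zero. \qed

From now on we use any equivariant linear map between fields of the permitted ranks as a layer.

\section{Proof that rank $2d-2$ suffices}\label{app:upper}
The indicator of the identity in $W$ is $\prod_i(w_{ii}+w_{ii}^2)/2$. In each monomial of its expansion, every $w_{ii}$ has exponent 1 or 2. If a squared factor is present, we may delete it, because $d-1$ nonzero diagonal entries force the last one to be $\pm1$. The only monomial without a square has degree $d\le2d-2$. By translation in $W$, every function on $W$ is therefore a polynomial of degree at most $2d-2$ in the matrix entries.

By Schur orthogonality, every irreducible representation of $W$ occurs in tensors of rank at most $2d-2$. A finite tuple of such tensor fields can thus store a field $F(x,w)$ with values in the regular representation.

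The shift $[S_tF](x,w)=F(x+wt,w)$ is linear and equivariant. Multiplication by an input channel $f_a(x)$ is a gate. The composition $S_tf_aS_{-t}$ multiplies $F(x,w)$ by $f_a(x+wt)$. Starting from $F=1$ and summing over $w$ at the end, a gated network computes
\[
\sum_{w\in W}\prod_j f_{a_j}(x+wt_j)
\]
for any $a_j$ and $t_j$. These maps span the equivariant polynomial maps to scalar fields. Hence $r_{\rm gate}(d)\le2d-2$. \qed

\section{Proof of the lower bounds}\label{app:lower}
\subsection{Two images}
Let $N=4$. Split the axes into three groups of sizes $\lfloor d/3\rfloor$ or $\lceil d/3\rceil$. Define $u^1,\dots,u^4\in\{0,1\}^d$ by letting $(u^1_i,\dots,u^4_i)$ be $(0,0,1,1)$, $(0,1,0,1)$ or $(0,1,1,0)$, according to the group of $i$. Set
\[
f_j(x)=\prod_{i=1}^d\cos\frac{\pi(x_i-u^j_i)}2,\qquad f^\pm=(f_1,f_2,f_3,\pm f_4).
\]
The sum of $f_j$ over $x+\{0,1\}^d$ is a product of $d$ signs, the $i$th of which depends only on $x_i$ and $u^j_i$. Each sign occurs twice in the product over $j$, so the product of the four box sums of $f^\pm$ is $\pm1$. Since $\Gamma$ permutes the boxes, this proves Theorem~\ref{thm:width}(i).

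The average of this product over $x$ is an invariant polynomial. A family of networks whose outputs have equal averages on $f^+$ and $f^-$ is therefore incomplete.

\subsection{An invariant of the computation}
Let $H$ be generated by the reflections $\rho_{i,n}:x_i\mapsto2n-x_i$. The field $f_j$ transforms under $H$ by the character
\[
\chi_j(\rho_{i,n})=(-1)^{n-u^j_i}.
\]
These four characters are distinct and nontrivial, and their product is trivial. Any three of them are thus independent. With $(\epsilon_1,\dots,\epsilon_4)=(1,1,1,-1)$, we can choose $h_j\in H$ such that $\chi_k(h_j)=\epsilon_k$ for all $k\ne j$.

Call $\ell$ a \emph{weight} of a representation of $W$ if some nonzero vector changes sign under exactly $\ell$ of the $d$ coordinate flips and is fixed by the others. Tensors of rank $r$ have weights at most $r$. A representation with weight $\ell$ has dimension at least $\binom d\ell$, as we see by permuting the axes.

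Let $D_j(x)$ be the Hamming distance from $x\bmod2$ to $u^j$, and let $D_{jk}$ be the distance from $u^j$ to $u^k$. Then
\begin{equation}\label{eq:dist}
\sum_jD_j(x)=2d,\qquad D_{jk}\ge\lfloor2d/3\rfloor\ge\lceil d/2\rceil\quad(j\ne k).
\end{equation}
The $d$ reflections $\rho_{i,x_i}$ fix $x$. A field with character $\chi_j$ therefore vanishes at $x$ unless $D_j(x)$ is a weight. A field with character $\chi_j\chi_k$, $j\ne k$, vanishes everywhere unless $D_{jk}$ is a weight.

\begin{lemma}\label{lem:twist}
Suppose that no $D_{jk}$ with $j\ne k$ is a weight of any layer of a steerable network, and that for each $x$ some $D_j(x)$ is not a weight of any layer. Then the activations on $f^\pm$ in every layer have the form
\begin{equation}\label{eq:twist}
F^\pm=F_0+F_1+F_2+F_3\pm F_4,
\end{equation}
where $F_0$ is $H$-invariant and $F_j$ has character $\chi_j$.
\end{lemma}
\begin{proof}
The inputs have this form, and linear layers preserve it. Let $G^\pm=\nu(F^\pm)$ be a pointwise layer. The field $G^+$ is invariant under $\bigcap_j\ker\chi_j$, so it is a sum of fields with characters $1$, $\chi_j$ and $\chi_j\chi_k$. The last kind vanish, leaving $G^+=G_0+\dots+G_4$.

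Given $x$, choose $j$ as in the hypothesis. Then $F_j(x)=0$ and $G_j(x)=0$. Hence $F^-(x)=[h_jF^+](x)$, and equivariance gives
\[
G^-(x)=[h_jG^+](x)=G_0(x)+\sum_{k=1}^4\epsilon_kG_k(x).\qedhere
\]
\end{proof}

A scalar field with a nontrivial character has average zero. Thus \eqref{eq:twist} forces the two outputs to have equal averages.

\paragraph{General networks.}
If $r<\lceil d/2\rceil$, both hypotheses follow from \eqref{eq:dist}. Hence $r_{\rm gen}(d)\ge\lceil d/2\rceil$, which includes the lower bounds in Theorem~\ref{thm:main}(a) and (b).

\paragraph{Bilinear networks.}
Let $r<\lfloor2d/3\rfloor$. Functions of scalar channels preserve \eqref{eq:twist} by the same proof, since scalars have only the weight 0 and at most one $D_j(x)$ is zero. For a bilinear product $B$, expand $B(F^\pm,G^\pm)$. The terms $B(F_j,G_k)$ with distinct $j,k\ge1$ have character $\chi_j\chi_k$, so they vanish. The remaining terms have the form \eqref{eq:twist}. Hence $r_{\rm bil}(d)\ge\lfloor2d/3\rfloor$.

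\paragraph{Width.}
Let $d=3n$. A layer with fewer than $\binom dn$ channels has no weight in $[n,2n]$, and every $D_{jk}$ with $j\ne k$ equals $2n$. The triangle inequality gives $D_j(x)+D_k(x)\ge2n$. Applying it to the other two indices gives $D_j(x)+D_k(x)\le4n$. So at most one $D_j(x)$ is below $n$, and at most one is above $2n$. Lemma~\ref{lem:twist} applies and proves Theorem~\ref{thm:width}(ii). \qed

\subsection{Features at cell centers}\label{app:centers}
Suppose fields may also live on $X+(\frac12,\dots,\frac12)$, with arbitrary $\Gamma$-equivariant linear layers. Let $d'=\lfloor d/2\rfloor\ge2$. We show that rank $\lceil d'/2\rceil$ is still necessary.

The map $q(x)=(x_{2i-1}-x_{2i})_{i\le d'}$ takes values in $(\mathbb Z/4\mathbb Z)^{d'}$ on both grids. Use the inputs $f^\pm\circ q$, where $f^\pm$ are the $d'$-dimensional images. Replace $\rho_{i,n}$ by
\[
(x_{2i-1},x_{2i})\mapsto(x_{2i}+n,\ x_{2i-1}-n).
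\]
This sends $q_i$ to $2n-q_i$, and fixes $x$ when $n=q_i(x)$. In the basis $e_{2i-1}\pm e_{2i}$ its linear part is a coordinate flip. The proof of Lemma~\ref{lem:twist} now applies with $d'$ in place of $d$.

The two inputs lie in different $\Gamma$-orbits. Indeed, a symmetry relating them must preserve the Fourier support $\{\frac\pi2\sum_i\pm(e_{2i-1}-e_{2i})\}$ of the first channel. Its linear part then permutes the vectors $\pm(e_{2i-1}-e_{2i})$. It would thus induce a symmetry of the $q$-grid relating $f^+$ and $f^-$, which does not exist. \qed

\section{Proof that vectors suffice in 2D}\label{app:two}
Here a \emph{channel} is a channel of any gated network of rank 1. The values of scalar channels at the origin form an algebra of $W$-invariant functions of the image, containing the constants. By the Stone--Weierstrass theorem and equivariance, it suffices to show that they separate $W$-orbits.

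Fix images $f,f'$ on which these values agree. As in the Weisfeiler--Leman test, give two pixels of these images the same \emph{color} if all scalar channels agree at them. Write $c$ and $c'$ for the two colorings. There are finitely many pixels, so on these images the indicator $1_C$ of each color is a channel. Its global average is also a channel, so the same colors occur in both images.

For a scalar channel $a$, the sum $\sum_wa(x+wt)$ is a scalar channel. For a vector channel $v$, the quantities
\begin{equation}\label{eq:odd}
a(x+t)-a(x-t),\qquad v^i(x+t)+v^i(x-t)
\end{equation}
are fixed linear combinations of components of vector channels at $x$. This follows from Theorem~\ref{thm:linear}: they change sign under the point reflection about $x$, and the vector representation is the only irreducible representation of $W$ on which $-I$ acts by $-1$.

Call a function $h$ on $X$ \emph{null at $y$} if $h(y+t)=h(y-t)$ and $\sum_wh(y+wt)=0$ for all $t$. In particular, $h(y)=0$.

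\begin{lemma}\label{lem:null}
A function that is null at two adjacent pixels is zero.
\end{lemma}
\begin{proof}
Take the pixels to be $0$ and $e_2$. The two point symmetries give $h$ the period $2e_2$, so $h$ vanishes on $\mathbb Ze_2$. For $y\in\{0,e_2\}$, the orbit sum with $t=ne_1$ now reads $4h(y+ne_1)=0$. Periodicity gives $h=0$.
\end{proof}

\subsection{One asymmetric pixel determines the image}
Let $\nabla a(x)=(a(x+e_i)-a(x-e_i))_{i=1,2}$. Call $x$ \emph{good} if $x+e$ and $x-e$ have different colors for some unit grid vector $e$. This means that some $|\nabla1_C(x)|^2$ is nonzero, so goodness depends only on the color of $x$.

\begin{lemma}\label{lem:good}
Let $x,x'$ be good pixels of the same color, in the same image or in different ones. Some $w\in W$ carries the values of all vector channels at $x'$ to those at $x$. For any such $w$, the map $y\mapsto x+w(y-x')$ carries the image containing $x'$ to the image containing $x$.
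\end{lemma}
\begin{proof}
Inner products of vector channels agree at $x$ and $x'$, so some $w\in O(2)$ relates their values. It maps a nonzero $\nabla1_C(x')\in\{0,\pm1\}^2$ to another vector in $\{0,\pm1\}^2$ of the same length. This forces $w\in W$.

Transform one image so that $x=x'=0$ and $w=I$. Call $y$ \emph{matched} if all channels of the two images agree at $y$. Thus $0$ is matched. For each color, the difference of its indicators in the two images is null at every matched pixel.

Choose $e$ so that $e$ has color $C$ in the first image and $-e$ does not. By \eqref{eq:odd} with $a=1_C$, the same holds in the second image. For any vector channel $v$, both images then satisfy $(1_Cv)(e)+(1_Cv)(-e)=v(e)$. By \eqref{eq:odd}, $e$ is matched. Lemma~\ref{lem:null} shows that the colorings, and hence the images, coincide.
\end{proof}

If there is no good pixel, both colorings have period two along each axis. The orbit sums at the origin give $c(1,1)=c'(1,1)$ and $\{c(e_1),c(e_2)\}=\{c'(e_1),c'(e_2)\}$. Then $f'$ equals $f$ or its transpose, and we are done.

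\subsection{Colors are orbits}
Otherwise, Lemma~\ref{lem:good} gives $f'\in\Gamma f$. Let $H\le\Gamma$ be the symmetry group of $f$. It remains to show that each color class of $f$ is one $H$-orbit, since a symmetry carrying $f$ to $f'$ can then be chosen to fix the origin. For good colors this follows from Lemma~\ref{lem:good}. In general, let $O,O'$ be orbits of the same color and put
\[
h=1_O/|O|-1_{O'}/|O'|.
\]
This function is $H$-invariant and orthogonal to every scalar channel. We show that it vanishes.

\paragraph{The function $h$ is null at every good pixel $y$.}
The values of vector channels at $y$ form a subspace $E$ containing a nonzero vector along an axis or a diagonal. If $E$ is a line, the reflection in $y+E$ belongs to $H$ by Lemma~\ref{lem:good}. So whether $E$ is a line or the plane, it contains the value at $y$ of every $H$-invariant vector field. After gating by $1_{Hy}$, every $H$-invariant scalar or vector field supported on $Hy$ is therefore the value of a channel on $f$.

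Let $L$ be an equivariant linear map from scalar fields to scalar or vector fields, and put $F=1_{Hy}Lh$. Then $L^*F$ is the value of a scalar channel, so $\|F\|^2=\langle h,L^*F\rangle=0$. Thus $Lh(y)=0$ for every $L$, and $h$ is null at $y$.

\paragraph{Conclusion.}
If two good pixels are adjacent, Lemma~\ref{lem:null} gives $h=0$. Suppose none are, and choose coordinates with $c(e_2)\ne c(-e_2)$. The neighbors of a good pixel are not good, so all of $2X$ has the color of $0$. The pixels of $2X+e_1$ and $2X+e_2$ are then not good, so $2X+(1,1)$ also has a single color.

This last color is good. Otherwise the neighbors of $(1,1)$ would have the colors $c(e_1),c(e_2)$ twice each, and the neighbors of $(1,-1)$ the colors $c(e_1),c(-e_2)$ twice each. An orbit sum would distinguish these two pixels. Hence every pixel is good or adjacent to a good pixel.

Finally, let $y$ be good, with $c(y+e)\ne c(y-e)$. We know that $h(y)=0$. Since $h(y+e)=h(y-e)$ and $h$ is supported on one color, both values are zero. The values at the other two neighbors are equal and have sum zero. Thus $h=0$, which proves Theorem~\ref{thm:main}(a). \qed

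\section{Proof that matrices suffice in 3D}\label{app:three}
The proof first identifies the signals that matrix channels can detect. It then treats products of two such signals, and finally products of any length. All modules are complex.

\subsection{What matrix channels detect}
Write $\iota=-I\in W$, and let $\sgn(w)$ be the sign of the permutation underlying $w$. The group $W/\{\pm I\}\cong S_4$ has five irreducible representations. Four occur in $3\times3$ matrices: the multiples of the identity, the traceless diagonal matrices, the symmetric matrices with zero diagonal, and the antisymmetric matrices. The fifth is $\sgn$. For a $\Gamma$-module $V$, let $V^+$ be the subspace fixed by $\iota$. Let $V^\circ\subseteq V^+$ be the sum of the $W$-submodules of the four matrix types.

Let $\cP$ be the algebra of polynomial functions of the image. Consider networks built from constants, equivariant linear maps and matrix products, with scalars stored as multiples of the identity. Let $\cK\subseteq\cP$ be the span of all entries of their channels at all voxels. It is a $\Gamma$-submodule.

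\paragraph{Linear readout.}
An equivariant polynomial map to fields of rank at most 2 is computed by a network as soon as its entries lie in $\cK$. Indeed, its value at the origin is then a linear function of finitely many channels. We may take this function to be real and average it over $W$. Translating it gives an equivariant linear layer.

In particular, $\cK^\circ$ is spanned by the entries of matrix channels at the origin. For scalar and matrix outputs, it suffices to prove that $\cP^\circ\subseteq\cK$.

\paragraph{Pointwise products.}
The $W$-invariant tensors with six indices are spanned by those that equate the indices within each part of a partition into even parts. Read these as bilinear maps from two matrices to a matrix. Partitions into pairs give matrix products, transposes and traces. The others give, up to transposes and the order of the factors,
\[
\tr(M)\diag M',\quad \tr(\diag M\diag M')\,I,\quad (\diag M)M',\quad \diag(MM'),\quad \diag M\diag M'.
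\]
Our networks compute all of these, since $\diag$ is an equivariant linear map. Therefore
\begin{equation}\label{eq:product}
(\cK^\circ\cdot\cK^\circ)^\circ\subseteq\cK .
\end{equation}

\paragraph{Irreducible modules.}
We use the standard description of the irreducible modules of a semidirect product \cite[\S8.2]{serre}. Such a module $V$ is a sum of eigenspaces $V(\theta)$ for translations. The frequencies $\theta\in(\mathbb R/2\pi\mathbb Z)^3$ form one $W$-orbit, and the stabilizer $W_\theta$ acts irreducibly on $V(\theta)$. As a $W$-module, $V$ is induced from $V(\theta)$.

Call axis $i$ \emph{active} for $\theta$ if $2\theta_i\ne0$, and let $k=k(V)$ be the number of active axes. A \emph{class} is a pair $\{\theta,-\theta\}$ of frequencies. The space $V^+$ is the orthogonal sum of its components in the classes, and the number of classes is
\[
o=2^{\max(k-1,0)}\,p,
\]
where $p\in\{1,3,6\}$ counts the distinct rearrangements of $(\cos\theta_1,\cos\theta_2,\cos\theta_3)$. The possibilities are
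\[
\begin{array}{c|cccc}
k&0&1&2&3\\\hline
o&1,3&3,6&6,12&4,12,24
\end{array}
\]

By Frobenius reciprocity, $\sgn$ occurs at most once in $V$. A unit vector $s$ of this type has squared norm $1/o$ in each class, and $V^\circ$ is its orthogonal complement in $V^+$. If $\sgn$ does not occur, then $V^\circ=V^+$.

Call $V$ \emph{spherical} if it has a nonzero $W$-fixed vector, or equivalently if $W_\theta$ acts trivially on $V(\theta)$. Two equal cosines give an element of $W_\theta$ with $\sgn=-1$. Hence
\begin{equation}\label{eq:spherical}
\text{a spherical module contains $\sgn$ only if $p=6$.}
\end{equation}

Call $V$ \emph{visible} if $V^\circ\ne0$. This property passes to the dual. If $k>0$, then $\dim V^+\ge o\ge3$, so $V$ is visible. If $k=0$, then $\iota$ commutes with the action of $\Gamma$ and acts by a sign. We conclude:
\begin{equation}\label{eq:invisible}
\text{$V$ is invisible exactly when $k=0$ and either $\iota=-1$ on $V$ or $V$ is a line of type $\sgn$.}
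\end{equation}
A visible module that contains $\sgn$ has $o\ge3$, because $o=1$ makes it irreducible under $W$.

\subsection{A lemma for three factors}
\begin{lemma}\label{lem:three}
Let $P$ be a nonzero $\Gamma$-invariant trilinear form on visible irreducible modules $V_1,V_2,V_3$. Suppose that one of them is spherical, or that exactly one has $k=0$. Then $P$ is nonzero on $V_1^\circ\times V_2^\circ\times V_3^\circ$.
\end{lemma}
\begin{proof}
From here on, subscripts on frequencies label the factors. Choose $v_j\in V_j(\theta_j)$ with $P(v_1,v_2,v_3)\ne0$, so that $\theta_1+\theta_2+\theta_3=0$. Applying $\iota$ to the $j$th argument alone makes this value zero if $k_j>0$, and leaves it unchanged if $k_j=0$. Applying $\iota$ to two arguments is the same as applying it to the third. It follows that $P(v_1+\iota v_1,v_2+\iota v_2,v_3+\iota v_3)$ is a positive multiple of $P(v_1,v_2,v_3)$. So the restriction $P^+$ of $P$ to $V_1^+\times V_2^+\times V_3^+$ is nonzero.

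Call three classes \emph{linked} if they have representatives with sum zero. Only linked triples contribute to $P^+$. Two given classes are linked with at most two classes of the third factor. In a linked triple, no axis is active for exactly one factor. This leaves the following possibilities for the multiset $k_1k_2k_3$.

\medskip\noindent\textbf{Case A: $011$, $022$, $111$, $122$, $123$.}
A frequency with $k\in\{1,2\}$ has a distinguished axis, namely its only active or its only inactive one. In each listed case, two of the factors have the same distinguished axis in every linked triple. For $123$ these are the factors with $k=1$ and $k=2$, and otherwise they are two factors with equal $k$. Call them $V_1$ and $V_2$.

Choose $v_j\in V_j^+$, each in a single class $\xi_j$, with $P(v_1,v_2,v_3)\ne0$. Choose classes $\xi_1'$ and $\xi_2'$ whose distinguished axes are the other two axes, one each. If $V_3$ contains $\sgn$, choose a class $\xi_3'$ that is not linked with $\xi_1,\xi_2$. This is possible because $o_3\ge3$.

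There are vectors $v_j'$ in the classes $\xi_j'$ with $v_j+v_j'\in V_j^\circ$, where we take $v_j'=0$ if $V_j$ contains no $\sgn$. Every term of $P(v_1+v_1',v_2+v_2',v_3+v_3')$ that involves a primed vector vanishes. The sum is therefore nonzero.

\medskip\noindent\textbf{Case B: $000$, $112$, $222$, $033$, $133$, $223$, $233$, $333$.}
Let $S_j$ be the orthogonal projection onto the $\sgn$ component of $V_j^+$. If the conclusion fails, the three commuting projections $1-S_j$ together annihilate $P^+$. In the Hilbert--Schmidt norm, this gives
\begin{equation}\label{eq:union}
\|P^+\|^2\le\sum_j\|P^+\circ S_j\|^2 .
\end{equation}
Let $m_j\le2$ be the largest number of classes of $V_j$ linked with one pair of classes of the other factors. Fix the other two arguments to be orthonormal basis vectors lying in single classes. The resulting functional on $V_j^+$ is supported on at most $m_j$ classes. Applying the Cauchy--Schwarz inequality and summing over the basis vectors gives
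\[
\|P^+\circ S_j\|^2\le\phi_j\|P^+\|^2,
\]
where $\phi_j=m_j/o_j$ if $V_j$ contains $\sgn$, and $\phi_j=0$ otherwise. We contradict \eqref{eq:union} by showing that $\sum_j\phi_j<1$.

If $m_1=2$, then $V_1$ has frequencies $\theta=\theta_2+\theta_3$ and $\theta'=\theta_2-\theta_3$ in different classes. The numbers $k_2$ and $k_3$ count the nonzero coordinates of $\theta+\theta'$ and $\theta-\theta'$.
\begin{itemize}
\item If $o_1=3$, then up to a permutation $\theta=(t,\varepsilon,\varepsilon)$ and $\theta'=(\varepsilon,\pm t,\varepsilon)$, with $\varepsilon\in\{0,\pi\}$ and $t\ne\varepsilon$. Thus $k_1\le1$ and $k_2=k_3=2$.
\item If $o_1=4$, all coordinates of $\theta$ and $\theta'$ are $\pm t$, with $2t\ne0$. Thus $k_1=3$ and $\{k_2,k_3\}=\{1,2\}$.
\end{itemize}
Both outcomes belong to Case A. The same reasoning applies to each factor. So in Case B every $\phi_j$ is at most $1/3$, and $\phi_j\le1/4$ when $k_j=3$.

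Only $000$, $112$ and $222$ remain. Here the hypothesis provides a spherical factor, say $V_1$. By \eqref{eq:spherical}, $\phi_1=0$ unless $p_1=6$, so suppose that $p_1=6$. Then $k_1>0$. If $k_1=2$, then $o_1=12$ and $\phi_1\le1/6$.

If $k_1=1$, then $o_1=6$ and we are in case $112$, where the other two classes determine the active axis of the first. Now $m_1=2$ would require $\theta=(t,0,\pi)$ and $\theta'=(\pm t,\pi,0)$ up to a permutation. This gives $k_2,k_3\ge2$, which is false. So again $\phi_1\le1/6$.
\end{proof}

Define a \emph{test} to be an invariant bilinear form $\beta:\cP\times V\to\mathbb C$ that vanishes on $\cK\times V$, where $V$ is visible and irreducible. Let $U,U'\subseteq\cK$ be visible and irreducible. By \eqref{eq:product}, the form $\beta(uu',v)$ vanishes on $U^\circ\times U'^\circ\times V^\circ$. Lemma~\ref{lem:three} therefore gives
\begin{equation}\label{eq:test}
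\beta(UU',V)=0\quad\text{if one of $U,U',V$ is spherical, or exactly one has $k=0$.}
\end{equation}

\subsection{Completing the proof for any number of factors}
We prove by induction on $n$ that every test vanishes on the polynomials of degree at most $n$. By complete reducibility, this says that every visible irreducible module of such polynomials lies in $\cK$. It implies $\cP^\circ\subseteq\cK$, as required.

Polynomials of degree at most one lie in $\cK$. The linear polynomials form copies of the permutation module on $X=\Gamma/W$, so they are a sum of spherical modules. For $n\ge2$ we must therefore show that
\[
P(a_1,\dots,a_n,v)=\beta(a_1\cdots a_n,v)
\]
vanishes on $A_1\times\dots\times A_n\times V$, where each $A_j$ is a spherical irreducible module of linear polynomials. The case $n=2$ is \eqref{eq:test}. Let $n\ge3$ and suppose that $P\ne0$.

Call a pair of the $n+1$ factors \emph{hidden} if $P$ vanishes on every visible constituent of their tensor product. Let $J$ apply $\iota$ to the two factors of such a pair. By \eqref{eq:invisible}:
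\begin{enumerate}
\item[(H1)] On the frequency tuples supporting $P$, the sum of the two frequencies has no active axis.
\item[(H2)] The form $P+JP$ transforms by $\sgn$ when $W$ acts on the pair alone. If it is nonzero, the tensor product of the pair contains a $\Gamma$-invariant line of type $\sgn$.
\end{enumerate}

\paragraph{Each pair $(A_j,V)$ is hidden.}
A visible constituent $U$ of $\bigotimes_{i\ne j}A_i$ has its image in $\cK$, by induction. By \eqref{eq:test}, $P$ vanishes on $U\times A_j\times V$. A visible constituent of $A_j\otimes V$ can pair only with a copy of its dual, which is visible. This proves the claim. By (H1), every frequency tuple supporting $P$ satisfies
\[
2\theta_1=\dots=2\theta_n=-2\theta_V=:\psi .
\]
The possible values of $\psi$ lie in one $W$-orbit.

\paragraph{We have $2\psi=0$.}
Take $J$ for the pair $(A_1,V)$. The form $JP$ is supported where $2\theta_1=-2\theta_2$. If $JP=-P$, this gives $2\psi=0$.

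Otherwise $P+JP$ is nonzero and supported where $2\theta_1=\pm2\theta_2$. By (H2), its support is invariant under $W$ acting on $(\theta_1,\theta_V)$. Hence $W\psi\subseteq\{\psi,-\psi\}$. Permutations show that the coordinates of $\psi$ agree up to sign, and one coordinate flip then gives $2\psi=0$.

\paragraph{The case $\psi=0$.}
All factors are visible with $k=0$, so $\iota$ acts trivially on each. By (H2), $P$ itself transforms by $\sgn$ on $(A_1,V)$ and on $(A_2,V)$. Taking commutators of these two actions shows that $P$ is invariant under $[W,W]$ acting on $V$ alone. It is then also invariant under $[W,W]$ acting on $A_1$ alone.

The functionals obtained from $P$ by fixing all arguments but one span the dual of the remaining factor, by irreducibility. So $[W,W]$ acts trivially on $A_1$. This subgroup contains the 3-cycles, so $\theta_1$ is $(0,0,0)$ or $(\pi,\pi,\pi)$. Since $A_1$ is spherical, all of $W$ acts trivially on it. But then $W$ acts on $V$ by $\sgn$, contradicting visibility.

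\paragraph{The case $\psi\ne0$.}
We first show that each pair $(A_i,A_j)$ is hidden. Suppose $P$ is nonzero on $U\times U'\times V$, where $U\subseteq A_i\otimes A_j$ is visible and $U'$ is a constituent of the tensor product of the other $A_l$. Since $2\theta_i+2\theta_j=2\psi=0$, we have $k(U)=0$. Thus $k(U')=k(V)>0$, and $U'$ is visible. By induction, the images of $U$ and $U'$ lie in $\cK$. This contradicts \eqref{eq:test}.

Let $J_{ij}$ be the operator for this pair, and suppose that $P+J_{ij}P\ne0$. Since $\psi=-\psi$, its support satisfies $2\theta_i=2\theta_l$ for any third index $l$. By (H2), $\psi$ is fixed by $W$, so $\psi=(\pi,\pi,\pi)$. All three cosines of $\theta_i$ are then zero, and \eqref{eq:spherical} shows that $A_i$ contains no $\sgn$.

However, (H2) also gives an invariant line $L\subseteq A_i\otimes A_j$ of type $\sgn$. Then $A_i\cong A_j^*\otimes L$, which contains $\sgn$ because $A_j^*$ is spherical. This contradiction shows that $J_{ij}P=-P$ for all $i\ne j$. But $J_{12}J_{13}J_{23}$ is the identity, so $P=-P$.

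Both cases are impossible. This completes the induction, and the proof for scalar and matrix outputs.

\subsection{Pooled vector outputs}
Now allow vector channels and matrix--vector products as well, and let $\cK'\supseteq\cK$ be the corresponding span. Let $V=\mathbb C^3$ be the vector representation, with translations acting trivially. By linear readout and complete reducibility, it suffices to show that an invariant form $\beta$ on $\cP\times V$ is zero if it vanishes on $\cK'\times V$.

Consider a product $A_1\cdots A_n$ as above, with $n\ge2$. If every $k(A_j)$ is zero, then $\iota$ acts by $+1$ on the product and by $-1$ on $V$, so $\beta$ vanishes on the product. Otherwise suppose that $k(A_1)>0$. Let $U$ be a constituent of $A_2\cdots A_n$ with $\beta(UA_1,V)\ne0$. Then $k(U)=k(A_1)>0$, so $U$ is visible and lies in $\cK$.

The vector of sines of a frequency $\theta$ of $A_1$ is nonzero and fixed by $W_\theta$. By Frobenius reciprocity, $A_1$ contains some $a\ne0$ of vector type. For $v\in V$, the functional $u\mapsto\beta(ua,v)$ involves only the $W$-types of $\mathbb C^3\otimes\mathbb C^3$, so it is determined by its values on $U^\circ$. These values are zero, because the $W$-equivariant bilinear maps from a matrix and a vector to a vector are spanned by
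\[
Mz,\qquad M^Tz,\qquad \tr(M)\,z,\qquad(\diag M)\,z,
\]
all of which our networks compute. The set of $a\in A_1$ with $\beta(Ua,V)=0$ is thus a nonzero submodule, and so equals $A_1$. This contradicts the choice of $U$ and completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
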